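\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\bf Boundary Feedback Control of the Heat Equation with Moving Heat Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known constructions of the backstepping kernel that converts
$u_t=u_{xx}+a(x,t)u$ into a stable heat equation require $a$ to be analytic or
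Gevrey in $t$ at each fixed $x$. A hot spot sliding along the rod need not even
be continuous in this sense. We show that regularity along the trajectories of
the sources is enough. Suppose that $a$ is bounded and its sources pass neither
one another nor the uncontrolled end. Suppose also that the position and
strength of each source are Gevrey of order $2$, uniformly, with radius
exceeding $d/\sqrt2$, where $d$ is the distance to the actuator. Then the kernel
exists, is unique and gives any prescribed decay rate, however rough the profile
of the sources is. The radius $d/\sqrt2$ is the exact threshold for a smooth
front of constant position or constant height. For two nondegenerate analytic
fronts, the kernel exists if and only if they do not cross. As a consequence,
there are two $C^\infty$ coefficients that have kernels while their sum has none
on any time interval. Finally, the sharp radius yields a unique kernel on
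$0\le x<1$ along every solution of a semilinear heat equation with analytic
nonlinearity and $u(0,t)=0$.
\end{abstract}

\section{Introduction}

This paper concerns the boundary stabilization of
\begin{equation}\label{plant}
u_t(x,t)=u_{xx}(x,t)+a(x,t)u(x,t),\qquad 0<x<1,
\end{equation}
when heat is generated by sources that move along the rod. The simplest case is
$a(x,t)=f(x-\gamma(t))$, with $f$ the indicator function of an interval. The
backstepping method looks for a transformation
\begin{equation}\label{K}
w(x,t)=(Ku)(x,t)=u(x,t)+\int_0^x k(x,y,t)u(y,t)\,dy
\end{equation}
that converts \eqref{plant} into the target equation $w_t=w_{xx}-\lambda w$.
Liu \cite{Liu} found it for $a=a(x)$, and Smyshlyaev and Krstic \cite{SK} treated
$a=a(t)$. Jia \cite{Jia} used Colton's kernel \cite{Col} for $a(x,t)$ analytic in
$t$. That paper closes with two remarks: analyticity does not seem to be
necessary, and the existence of a kernel for $a=a(x,t,u)$ is unknown.

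Analyticity has since been relaxed to Gevrey regularity in $t$ of order at most
$2$ \cite{VTC,MK,KD}. Kannai \cite{Kan} had shown that the kernel can fail to
exist for nonanalytic $a$, and this is the usual reason for imposing such
conditions (see, e.g., \cite{CHOS}). Designs that avoid them give up the exact
transformation to the above target. They assume $a=a_1(x)+a_2(t)$ \cite{CZZ} or
slow variation in time \cite{KEK}. None of these results covers a sliding hot
spot.

We ask whether moving sources have a kernel. They do, provided that they keep
their order and that each one moves regularly enough. This appears to be the
first construction for coefficients that are discontinuous in $t$. Even for
sources at rest it gives a new conclusion, namely the optimal Gevrey radius at
each point of the rod. The ordering cannot be dropped. Indeed, the coefficients
that have a kernel do not form a vector space, so no linear regularity condition
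can describe them.

Several ingredients come from earlier work. Davron and Lissy \cite{DL}
characterized the boundary outputs of the heat equation with $a=0$, which are
Gevrey of order $2$ and radius $1/\sqrt2$. Our constant and our Fourier weight
have the same origin. Coordinates attached to a moving boundary are used in
backstepping for Stefan problems \cite{EG}, and Gevrey regularity of order $2$
for such free boundaries goes back to \cite{KN}. We also use the Galilean gauge,
ordered exponential series, and almost analytic extensions in the sense of
Dyn'kin \cite{Dyn}.

Section \ref{dir} constructs the kernel and proves stability under a Dirichlet
condition at $x=0$. Section \ref{neum} does the same under a Neumann condition.
Section \ref{fronts} gives necessary and sufficient conditions for one and two
fronts. Section \ref{rem} treats the nonlinear problem and lists what remains
open.

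Throughout, $\lambda>0$ is fixed, $I$ is an open time interval,
$P=\partial_t-\partial_x^2$, and
\[
B_n(d)=\frac{2^n(2n)!}{d^{2n}} .
\]
The bounds $|h^{(n)}|\le CB_n(d)$, $n\ge0$, say that $h$ is Gevrey of order $2$
with radius $d/\sqrt2$. Solutions are continuous and satisfy their equations in
the sense of distributions. We freely use the comparison principle and the $L^q$
and Schauder estimates \cite{LSU}. In particular, for bounded $a$, a solution of
\eqref{plant} has $u_t,u_{xx}\in L^q_{\rm loc}$ for all $q<\infty$, and $u_x$ is
continuous. By odd reflection this holds up to $x=0$ if $u(0,t)=0$. We also use
two classical facts about $Pv=cv$ with $c(x,t)$ real analytic, which go back to
Holmgren and Gevrey \cite{Gev}.
\begin{enumerate}
\item[(F1)] Solutions are analytic in $x$ and Gevrey of order $2$ in $(x,t)$.
Hence, by extension by zero, a solution with $v=v_x=0$ on a smooth curve
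$x=\gamma(t)$ vanishes on the horizontal segments that issue from the curve.
\item[(F2)] If $\gamma$ is analytic, then Cauchy data $(v,v_x)$ of Gevrey order
$2$ on $x=\gamma(t)$ are attained by a solution in a full neighborhood of any
given point of the curve.
\end{enumerate}

\section{Dirichlet Boundary Conditions}\label{dir}

Let $a$ be bounded and measurable, and consider
\begin{equation}\label{sys}
u_t=u_{xx}+au,\qquad u(0,t)=0,\qquad u(x,0)=u^0(x).
\end{equation}
A \emph{kernel} of $a$ on $[0,1]$ is a continuous function $k(x,y,t)$ on
$\{|y|\le x\le1\}\times I$, odd in $y$, such that
\begin{equation}\label{ker}
\left\{\begin{array}{l}
k_{xx}-k_{yy}-k_t=(a(|y|,t)+\lambda)k\qquad\text{for }|y|<x,\\[3pt]
k(x,x,t)=\frac12\int_0^x(a(y,t)+\lambda)\,dy .
\end{array}\right.
\end{equation}
The equation is understood in distributions. The odd extension of a classical
solution of the kernel problem in \cite{Col,Jia} is a kernel in this sense.
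Kernels on $[0,\ell]$ and on $[0,1)$ are defined in the same way. The Dirichlet
and Neumann feedback laws are
\begin{align}
u(1,t)&=-\int_0^1k(1,y,t)u(y,t)\,dy,\label{fd}\\
u_x(1,t)&=-\frac{\partial}{\partial x}\int_0^xk(x,y,t)u(y,t)\,dy\,\Big|_{x=1}.
\label{fn}
\end{align}

We describe $a$ by sources with labels $z$, positions $\gamma(z,t)$ and
strengths $g(z,t)$.

\begin{defi}\label{def}
The bounded coefficient $a$ is \emph{transported} on $I$ if there are constants
$A,\epsilon>0$, a bounded measurable set $Z\subset\R$, and measurable functions
$\gamma\ge0$ and $g$ on $Z\times I$, smooth in $t$, such that for every $t\in I$:
\begin{enumerate}
\item[(T1)] $\gamma(\cdot,t)$ is nondecreasing, and $g(\cdot,t)=0$ a.e.\ on each
level set of $\gamma(\cdot,t)$;
\item[(T2)] $\int_0^1a(x,t)\phi(x)\,dx=\int_Zg(z,t)\phi(\gamma(z,t))\,dz$ for all
$\phi\in C_c(0,1)$;
\item[(T3)] $|\partial_t^ng|+|\partial_t^n\gamma|\le
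A\,B_n\big((1-\gamma(z,t))_++\epsilon\big)$ for all $z\in Z$ and $n\ge0$.
\end{enumerate}
It is \emph{locally transported} if it is transported on a neighborhood of each
$t_0\in I$.
\end{defi}

\begin{example}\label{ex}
(a) For sources at rest, take $\gamma=z$ and $g=a$. The condition becomes
$|\partial_t^na(x,t)|\le AB_n(1-x+\epsilon)$. This includes all coefficients that
are analytic, or Gevrey of order less than $2$, in $t$ uniformly in $x$.

(b) Let $a=f(x-\gamma_0(t))$, where $f\in L^\infty(\R)$ vanishes on the negative
axis and $\gamma_0\ge0$ is analytic. Take $Z=[0,1]$, $\gamma=z+\gamma_0(t)$ and
$g=f(z)$. Then $a$ is locally transported, and it is transported on $\R$ if
$\gamma_0$ is periodic. The same holds for finitely many compactly supported
profiles, each with its own motion, whose supporting intervals never overlap.
\end{example}

\begin{theorem}\label{main}
If $a$ is locally transported on $I$, then it has a unique kernel on $[0,1]$.

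Suppose that $a$ is transported on $I\supset[0,\infty)$. Then the kernel is
bounded for $t\ge0$. Let $u^0\in H^1(0,1)$ satisfy $u^0(0)=0$, and also
\eqref{fd} at $t=0$ if that law is used. Then \eqref{sys} with \eqref{fd} or
\eqref{fn} has a unique solution with
$u_t,u_{xx}\in L^2_{\rm loc}([0,\infty);L^2(0,1))$, and
\begin{equation}\label{decay}
\|u(t)\|_{H^1}\le Me^{-\lambda t}\|u^0\|_{H^1},\qquad t\ge0,
\end{equation}
with $M$ independent of $u^0$.
\end{theorem}

The usual successive approximations for \eqref{ker} differentiate $a$ in $t$ at
fixed $x$, so we construct $K^{-1}$ instead. The idea is to carry a solution of
the heat equation past the sources, one after another. Passing one source is a
bounded operation at each fixed time, and it is computed in the frame of that
source. Composing these operations then costs no further regularity in time.

We need four lemmas. For a compact interval $J\subset I$, put
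\[
\D=\{v\in H^2(0,1):v(0)=0\},\qquad \W=L^2(J;\D)\cap H^1(J;L^2(0,1)).
\]
Smooth functions that are odd in $x$ are dense in both spaces.

\begin{lemma}\label{weak}
{\rm(a)} Let $k$ be continuous and odd in $y$, with the diagonal values in
\eqref{ker}. Then $k$ is a kernel if and only if, for every $J$,
\begin{equation}\label{inter}
(P+\lambda)Ku=K(P-a)u\qquad\text{for all }u\in\W .
\end{equation}
{\rm(b)} Let $k$ be a kernel and let $u$ be continuous with $u(0,t)=0$. Then $u$
solves \eqref{plant} if and only if $w=Ku$ solves the target equation. In that
case $w_x(0,t)=u_x(0,t)$.
\end{lemma}

\begin{proof}
(a) With $\xi=(x+y)/2$ and $\eta=(x-y)/2$ we have
$\partial_x^2-\partial_y^2=\partial_\xi\partial_\eta$. For a cutoff
$\theta(\eta)$,
\[
\partial_\xi\partial_\eta(\theta k)=\theta k_{\xi\eta}+\partial_\xi(\theta'k).
\]
Let $\theta$ tend to $\one_{\eta>0}$, and argue in the same way at $y=-x$. We find
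that a kernel, extended by zero to $|y|>x$, satisfies
\[
(\partial_x^2-\partial_y^2-\partial_t-a(|y|,t)-\lambda)k
=(a(x,t)+\lambda)\,[\delta(x-y)-\delta(x+y)]
\]
for $x>0$. For smooth odd $u$ we have $Ku=u+\frac12\int_\R ku\,dy$, so this gives
\eqref{inter}. The identity extends to $\W$ by density.

Conversely, apply \eqref{inter} to an odd test function $\phi(y)$, at points $x$
to the right of its support. This gives the equation in \eqref{ker} tested
against odd functions of $y$. Against even functions it is trivial.

(b) Part (a) holds on every shorter rod. A solution $u$ belongs to $\W$ on such a
rod, so $Ku$ solves the target equation. Also $Ku-u=o(x)$, so the fluxes at $x=0$
agree.

Now suppose that $w=Ku$ solves the target equation. Fix $\ell<1$ and $t_0$. For
$h\in C[t_0,t_1]$ with $h(t_0)=u(\ell,t_0)$, let $u^h$ solve \eqref{plant} on
$(0,\ell)$ with initial value $u(\cdot,t_0)$ and boundary values $0$ and $h$. By
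comparison,
\[
\|u^h(t)-u^{\tilde h}(t)\|_{L^1}\le C\sqrt{t_1-t_0}\,\|h-\tilde h\|_\infty .
\]
Hence $h\mapsto w(\ell,\cdot)-\int_0^\ell k(\ell,y,\cdot)u^h(y,\cdot)\,dy$ is a
contraction when $t_1-t_0$ is small, locally uniformly in $t_0$. At its fixed
point, $Ku^h$ and $w$ solve the target equation with the same initial and
boundary values. Thus $Ku^h=w$, and $u=u^h$ because $K$ is injective.
\end{proof}

The next lemma solves the problem of one source. It is here that the constant
$\sqrt2$ enters.

\begin{lemma}\label{one}
Let $0<d<D$, and suppose that $|g^{(n)}(t)|+|\gamma^{(n)}(t)|\le AB_n(D)$ for
$|t-t_0|\le2\delta$ and all $n\ge0$. Then the problem
\begin{equation}\label{H}
H_{\zeta\eta}=H_t-\gamma''(t)\,\eta H,\qquad H(\zeta,0,t)=H(0,\eta,t)=g(t)
\end{equation}
has a smooth solution for $|\zeta|+|\eta|\le d$, $|t-t_0|\le\delta$. Each
derivative of $H$ is bounded in terms of $A$, $\delta$, an upper bound for $D$ and
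a lower bound for $D-d$.
\end{lemma}

\begin{proof}
For $h(t)=\int\hat h(\omega)e^{i\omega t}d\omega$ and $r\ge0$, set
\[
\|h\|_r=\int|\hat h(\omega)|\,e^{r\sqrt{|\omega|/2}}\,d\omega .
\]
The square root is subadditive, so $\|h_1h_2\|_r\le\|h_1\|_r\|h_2\|_r$.

Take a cutoff $\chi$ of Gevrey order $3/2$, equal to $1$ for $|t-t_0|\le\delta$
and supported in $|t-t_0|<2\delta$. Let $h$ be $\chi g$ or $\chi\gamma''$.
Leibniz' rule and the inequality $\binom nj(2j)!(2n-2j)!\le(2n)!$ give
\[
|\omega|^n|\hat h(\omega)|\le C(n+1)^5B_n(D).
\]
Fix equally spaced numbers $d<r<r'<D$. Dividing by $B_n(r')$ and summing over $n$
gives $|\hat h(\omega)|\cosh(r'\sqrt{|\omega|/2})\le C$. Hence $\|h\|_r\le C$.

Let $\mathcal R(s)$ be the Fourier multiplier with symbol
$I_0(2\sqrt{i\omega s})=\sum_n(i\omega s)^n/n!^2$. We have
$|I_0(\sigma)|\le e^{|\operatorname{Re}\sigma|}$ and
$2\sqrt{|\zeta\eta|}\le|\zeta|+|\eta|$. Therefore
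\[
\|\mathcal R(\zeta\eta)h\|_{\rho-|\zeta|-|\eta|}\le\|h\|_\rho
\qquad\text{if }|\zeta|+|\eta|\le\rho .
\]
Define $H_0=\mathcal R(\zeta\eta)(\chi g)$ and
\[
H_{n+1}(\zeta,\eta)=-\int_0^\zeta\!\!\int_0^\eta
\mathcal R\big((\zeta-\zeta')(\eta-\eta')\big)
\big[\eta'\chi\gamma''H_n(\zeta',\eta')\big]\,d\eta'd\zeta' .
\]
By induction,
$\|H_n(\zeta,\eta)\|_{r-|\zeta|-|\eta|}\le C^{n+1}|\zeta\eta|^n/n!^2$. Since $r>d$,
the series $H=\sum H_n$ converges uniformly on $|\zeta|+|\eta|\le d$ together
with all its $t$-derivatives. Since $\mathcal R$ is the Riemann function of
$\partial_\zeta\partial_\eta-\partial_t$, we obtain
\[
H=\chi g+\int_0^\zeta\!\!\int_0^\eta(H_t-\eta'\chi\gamma''H)\,d\eta'd\zeta' .
\]
This proves \eqref{H}. Repeated differentiation of this identity bounds the
remaining derivatives.
\end{proof}

\begin{lemma}\label{many}
Let $a$ be transported on $(t_0-\delta_0,t_0+\delta_0)$. There are an interval
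$J=[t_0-\delta,t_0+\delta]$ and a continuous function $l$ on
$\{|y|\le x\le1\}\times J$ with
\[
l(x,x,t)=-\tfrac12\int_0^xa(y,t)\,dy,\qquad l(x,-x,t)=0,
\]
such that $Lw=w+\int_{-x}^xl(x,y,t)w(y,t)\,dy$ satisfies
\begin{equation}\label{L}
(P-a)Lw=LPw\qquad\text{in }(0,1)\times J
\end{equation}
for all smooth $w$. The operator $L(t):L^2(-1,1)\to L^2(0,1)$ is Lipschitz in
$t$. The number $\delta$, the bound for $l$ and the Lipschitz constant depend only
on $A$, $\epsilon$, $|Z|$ and $\delta_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: one source.} By (T3), $\gamma_t$ is bounded. Choose
$\delta<\delta_0/2$ so that each $\gamma(z,\cdot)$ varies by less than
$\epsilon/4$ on $|t-t_0|\le2\delta$. Put $d_z=(1-\gamma(z,t_0))_+$. Lemma
\ref{one}, with $d=d_z+\epsilon/2$ and $D=d_z+3\epsilon/4$, gives functions $H_z$.
They depend measurably on $z$, and their bounds are uniform in $z$. Take
uniformly smooth cutoffs $\chi_z(s)$, equal to $1$ for $|s|\le d_z+\epsilon/4$ and
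to $0$ for $|s|\ge d_z+\epsilon/2$. Write
\[
\gamma=\gamma(z,t),\qquad \zeta=\frac{x+y}2-\gamma,\qquad \eta=\frac{x-y}2,
\]
and define, for $x\in\R$,
\[
(T_zw)(x,t)=-\frac{\chi_z(x-\gamma)}2\int_{2\gamma-x}^x
e^{-\gamma_t\eta}H_z(\zeta,\eta,t)\,w(y,t)\,dy,\qquad S_z=\one_{x>\gamma}\,T_z .
\]
In this integral $\zeta$ and $\eta$ have the same sign, so
$|\zeta|+|\eta|=|x-\gamma|$. The operators $T_z$ are uniformly bounded on
$C_b^2(\R\times J)$.

Let $\Omega_z=\{(x,t):2\gamma(z,t)-1<x<1\}$, which may be empty. On $\Omega_z$ the
cutoff equals $1$, and the integral kernel of $T_z$ is
\[
-\tfrac14e^{-\gamma_t\eta}H_z\cdot(\sgn\zeta+\sgn\eta).
\]
In the variables $(\zeta,\eta,t)$, the operator
$\partial_x^2-\partial_y^2-\partial_t$ becomes
$\partial_\zeta\partial_\eta+\gamma_t\partial_\zeta-\partial_t$. Conjugation by
$e^{-\gamma_t\eta}$ turns it into
$\partial_\zeta\partial_\eta-\partial_t+\gamma_{tt}\eta$. By \eqref{H},
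\[
(\partial_\zeta\partial_\eta-\partial_t+\gamma_{tt}\eta)
[H_z\cdot(\sgn\zeta+\sgn\eta)]
=2\,\partial_\eta H_z\,\delta(\zeta)+2\,\partial_\zeta H_z\,\delta(\eta)=0 .
\]
Hence $PT_zw=T_zPw$ in $\Omega_z$. On the curve $x=\gamma$ we have $T_zw=0$ and
$(T_zw)_x=-gw$. It follows that
\begin{equation}\label{jump}
PS_zw=S_zPw+g\,w\,\delta(x-\gamma)\qquad\text{for }x<1 .
\end{equation}

\emph{Step 2: all sources.} With all labels ranging over $Z$, define
\begin{align*}
W_z&=\Id+\sum_{n\ge1}\int_{z_1<\dots<z_n<z}T_{z_n}\cdots T_{z_1}\,dz_1\cdots dz_n,\\
L&=\Id+\int_ZS_zW_z\,dz .
\end{align*}
The $n$-th term of $W_z$ has norm at most $C^n/n!$ on $C_b^2$, and
$W_z=\Id+\int_{z'<z}T_{z'}W_{z'}\,dz'$.

We use the ordering (T1) twice. First, $\Omega_z\subset\Omega_{z'}$ for $z'<z$, and
the values of $T_zw$ in $\Omega_z$ depend only on those of $w$ in $\Omega_z$. By
induction on $n$, we get $PW_zw=W_zPw$ in $\Omega_z$. Second, at the point
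$x=\gamma(z,t)$ we have $S_{z'}=T_{z'}$ for $z'<z$, and $S_{z'}=0$ for $z'>z$. So
$W_zw=Lw$ at that point. Now \eqref{jump} and (T2) give, for $0<x<1$,
\[
PLw=LPw+\int_Zg\,(Lw)\,\delta(x-\gamma)\,dz=LPw+aLw .
\]

\emph{Step 3: the integral kernel of $L$.} The integral kernels of $T_z$ and $S_z$
are uniformly bounded and supported in a fixed square. They are continuous in
$(x,y,t)$ off the surfaces $y=x$ and $y=2\gamma-x$. So the series for $l$
converges uniformly. By (T1), the value of
$S_{z_n}T_{z_{n-1}}\cdots T_{z_1}w$ at $x$ involves only the values of $w$ on
$[2\gamma(z_1,t)-x,x]\subset[-x,x]$.

For $n\ge2$ this product has a kernel that is continuous on $\R^2\times J$, by
dominated convergence. That kernel therefore vanishes on $|y|=x$. The term $n=1$
is
\[
-\frac12\int_Z\one_{\zeta>0}\,e^{-\gamma_t\eta}H_z(\zeta,\eta,t)\,dz,
\qquad |y|\le x\le1 .
\]
At a given point $(x,y,t)$ the integrand is continuous for almost every $z$,
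because $H_z=g=0$ for almost every $z$ with $\zeta=0$. So this term is continuous
too. It vanishes for $y=-x$. For $y=x$ it equals
$-\frac12\int_{\gamma<x}g\,dz=-\frac12\int_0^xa\,dy$.

Finally, the integral kernels of $T_z$ at times $t$ and $t'$ differ by
$O(|t-t'|)$ outside a strip $|x+y-2\gamma(z,t)|\le C|t-t'|$, and the same is true
of $S_z$. By Schur's test, $T_z$ and $S_z$ are uniformly Lipschitz in $t$ as
operators on $L^2(\R)$. Summing the series shows that $L$ is Lipschitz.
\end{proof}

Let $L_a(t)$ be the operator on $L^2(0,1)$ obtained by applying $L(t)$ to odd
extensions. It is the identity plus a Volterra operator with kernel
$l(x,y,t)-l(x,-y,t)$.

\begin{lemma}\label{inv}
The operators $L_a(t)$ and $L_a(t)^{-1}$ are bounded on $L^2(0,1)$, on
$\{v\in H^1:v(0)=0\}$ and on $\D$. The bounds depend only on $\|a\|_\infty$ and the
constants of Lemma \ref{many}. Moreover $L_a$ is an automorphism of $\W$, and
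$(P-a)L_a=L_aP$ on $\W$.
\end{lemma}

\begin{proof}
On $L^2$ the inverse is given by the Neumann series. Apply \eqref{L} to a smooth
odd function $v(x)$ and use the Lipschitz bound. This gives
\begin{equation}\label{comm}
\|(L_av)''-L_av''\|_{L^2}\le C\|v\|_{L^2}
\end{equation}
for almost every $t$. By continuity and density, \eqref{comm} holds for every $t$
and every $v\in\D$. The operator $L_a-\Id$ is compact on $L^2$, and $\D$ embeds
compactly in $L^2$. So \eqref{comm} shows that $L_a-\Id$ is compact on $\D$. Being
injective, $L_a$ is invertible on $\D$, and \eqref{comm} also bounds the inverse.
The $H^1$ statement follows by interpolation. Both $L_a$ and $L_a^{-1}$ are
Lipschitz in $t$ on $L^2$, so both preserve $\W$. Identity \eqref{L} extends to
$\W$ by density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first work on a short interval $J$. The constant coefficient $\lambda$ is
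transported. Its operator $L_\lambda$ satisfies $(P-\lambda)L_\lambda=L_\lambda P$,
that is, $PL_\lambda=L_\lambda(P+\lambda)$. Hence
\[
K=(L_aL_\lambda)^{-1}
\]
satisfies \eqref{inter}. By the Neumann series, $K$ has the form \eqref{K} with
$k$ continuous, $k(x,0,t)=0$ and $k(x,x,t)=\frac12\int_0^x(a+\lambda)\,dy$. By
Lemma \ref{weak}(a), the odd extension of $k$ is a kernel.

Let $\tilde k$ be another kernel on a subinterval, and let
$w=e^{-(\nu^2+\lambda)t}\sin\nu x$. The function $\tilde KK^{-1}w-w$ solves the
target equation and is $o(x)$ as $x\to0$. So its Cauchy data at $x=0$ vanish, and
it is zero by (F1). The sines span a dense subspace of $L^2(0,1)$, so
$\tilde k=k$. This proves uniqueness, and the local kernels fit together on $I$.

If $a$ is transported on $I\supset[0,\infty)$, all the bounds above are uniform
for $t\ge0$. By Lemma \ref{inv}, $u\in\W$ solves the closed loop system if and
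only if $w=Ku\in\W$ solves
\[
w_t=w_{xx}-\lambda w,\qquad w(0,t)=0,\qquad w(\cdot,0)=K(0)u^0,
\]
with $w(1,t)=0$ in case \eqref{fd} and $w_x(1,t)=0$ in case \eqref{fn}. This
problem has a unique solution. Its eigenfunction expansion gives
$\|w(t)\|_{H^1}\le e^{-\lambda t}\|w(0)\|_{H^1}$. The $H^1$ bounds for $K$ and
$K^{-1}$ now give \eqref{decay}.
\end{proof}

\begin{remark}\label{scale}
By the scaling $(x,t)\mapsto(x/\ell,t/\ell^2)$, the theorem holds on a rod
$[0,\ell]$, with $\ell-\gamma$ in place of $1-\gamma$ in (T3).
\end{remark}

\section{Neumann Boundary Conditions}\label{neum}

For a rod whose left end is insulated, the system is
\begin{equation}\label{sysn}
u_t=u_{xx}+au,\qquad u_x(0,t)=0,\qquad u(x,0)=u^0(x).
\end{equation}
A \emph{Neumann kernel} is a continuous solution of \eqref{ker} that is even in
$y$. Evenness is the weak form of the condition $k_y(x,0,t)=0$.

\begin{theorem}\label{mainn}
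If $a$ is locally transported on $I$, then it has a unique Neumann kernel on
$[0,1]$. Suppose that $a$ is transported on $I\supset[0,\infty)$, and let
$u^0\in H^1(0,1)$ satisfy \eqref{fd} at $t=0$ if that law is used. Then
\eqref{sysn} with \eqref{fd} or \eqref{fn} has a unique solution in the class of
Theorem \ref{main}, and \eqref{decay} holds.
\end{theorem}

\begin{proof}
Lemmas \ref{one} and \ref{many} involve no boundary condition. In the rest of the
argument, use even extensions and $\D=\{v\in H^2:v'(0)=0\}$. In Lemma
\ref{weak}(a), the term $\delta(x+y)$ changes sign. In Lemma \ref{inv}, we have
$L_av-v=o(x)$ because $l(0,0,t)=0$. So $L_a$ preserves the condition $v'(0)=0$.
The interpolation space is now all of $H^1$. In the proof of uniqueness, replace
sines by cosines; the difference $\tilde KK^{-1}w-w$ is still $o(x)$.
\end{proof}

\section{Examples: One and Two Fronts}\label{fronts}

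We now test the hypotheses of Theorem \ref{main} on concrete coefficients. From
here on the condition at $x=0$ is Dirichlet. The first result shows that the
radius in (T3) cannot be lowered, either for the strengths or for the positions.

\begin{theorem}\label{front}
Let $a(x,t)=b(t)\one_{x>\gamma(t)}$ with $b,\gamma\in C^\infty(I)$. Assume that
either
\begin{enumerate}
\item[\rm(i)] $\gamma$ is a constant $x_0\in[0,1)$, or
\item[\rm(ii)] $b$ is a nonzero constant and $0<\gamma<1$.
\end{enumerate}
Then $a$ has a kernel on $[0,1)$ if and only if, for every $t_0\in I$ and every
$0<d<1-\gamma(t_0)$, there is a constant $C$ such that
\begin{equation}\label{rad}
|b^{(n)}(t)|+|\gamma^{(n)}(t)|\le CB_n(d)
\qquad\text{for all }n\ge0\text{ and all $t$ near $t_0$}.
\end{equation}
\end{theorem}

Necessity rests on a regularity lemma with the same constant. On
$[0,\ell_0)\times I$, consider a solution $v(x,t)$, $p(t)$ of
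\begin{equation}\label{non}
v_t=v_{xx}+F(x,\mathbf v(x,t)),\qquad v(0,t)=0,\qquad p'=G(\mathbf v(0,t)),
\end{equation}
where $\mathbf v(x,t)=(t,v(x,t),v_x(x,t),v_x(0,t),p(t))$. Fix $t_0\in I$. Call a
function $F(x,\cdot)$, measurable in $x$, \emph{analytic along the solution} if
for each $\ell<\ell_0$ it is holomorphic and uniformly bounded on complex balls of
a fixed radius about the points $\mathbf v(x,t_0)$, $0\le x\le\ell$.

\begin{lemma}\label{reg}
Suppose that $v,v_x,v_t,v_{tx}$ and $p'$ are continuous. Let $F$ and $\Phi$ be
analytic along the solution, and let $G$ be holomorphic near $\mathbf v(0,t_0)$.
Then for each $\ell<\ell_0$ there is a constant $C$ such that
\[
|\partial_t^n[\Phi(x,\mathbf v(x,t))]|\le CB_n(\ell-x)
\]
for all $n\ge0$, $0\le x<\ell$ and $t$ near $t_0$.
\end{lemma}

\begin{proof}
We extend the solution to complex time by solving the equation along the rays
$t+\kappa s$, where $\kappa=1\pm i$ and $s\ge0$. We then estimate how far this
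extension is from being holomorphic.

Choose $\ell<\ell_1<\ell_0$ and $2<\beta<2(\ell_1/\ell)^2$. Multiply $v$ by a cutoff
in $x$ that equals $1$ on $[0,\ell_1]$, and replace $F$ by $0$ for $x>\ell_1$. Put
\[
\X_0=L^\infty(0,\infty)\times\C,\qquad
\X_1=\{v\in C^1_b[0,\infty):v(0)=0\}\times\C .
\]
Then $V=(v,p)$ is a $C^1$ curve in $\X_1$, and
\[
V'=\A V+\N(t,V)+f(t),\qquad \A=(\partial_x^2,0).
\]
Here $\N$ is holomorphic from a ball about $(t_0,V(t_0))$ in $\C\times\X_1$ into
$\X_0$. The error $f(t)$ is bounded in $\X_0$. Its first component vanishes for
$x<\ell_1$, and its second component is zero.

For $\nu\ge0$, let $\|\cdot\|_{j,\nu}$ be the norm of $\X_j$ with the weight
$e^{-\nu x}$ inserted in the suprema. The heat kernel at time $\kappa s$ has
modulus $Cs^{-1/2}e^{-(x-y)^2/8s}$. So for $0<s\le1$ the Dirichlet heat kernel and
its $x$-derivative are bounded by $Cs^{-1}e^{-(x-y)^2/4\beta s}$. It follows that
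\begin{equation}\label{semi}
\|e^{\kappa s\A}h\|_{1,\nu}\le Cs^{-1/2}e^{\beta\nu^2s}\|h\|_{0,\nu},
\end{equation}
with $C$ independent of $\nu$. For $t$ near $t_0$ and small $s$, solve
\[
U(t,s)=e^{\kappa s\A}V(t)+\kappa\int_0^se^{\kappa\sigma\A}
\N\big(t+\kappa(s-\sigma),U(t,s-\sigma)\big)\,d\sigma .
\]
We have $\A V(t)\in\X_0$. Hence, by \eqref{semi} with $\nu=0$, the contraction
principle applies in the norm
$\sup\big(\|U\|_{1,0}+\sqrt s\,\|\nabla_{t,s}U\|_{1,0}\big)$. It gives a solution
with $U-V(t)=O(\sqrt s)$ that is $C^1$ for $s>0$.

Differentiating the integral equation, we see that $E=U_t-\kappa^{-1}U_s$
satisfies
\[
E(t,s)=e^{\kappa s\A}f(t)+\kappa\int_0^se^{\kappa\sigma\A}\,
\partial_V\N\cdot E(t,s-\sigma)\,d\sigma .
\]
At a point $x$, the operator $\partial_V\N$ involves only $p$ and the values at $x$
and at $0$, where the weight is largest. So it is bounded from
$\|\cdot\|_{1,\nu}$ to $\|\cdot\|_{0,\nu}$ uniformly in $\nu$. By \eqref{semi} and
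the singular Gronwall inequality,
\begin{equation}\label{defect}
\|E(t,s)\|_{1,\nu}\le Cs^{-1/2}e^{\beta\nu^2s-\nu\ell_1}.
\end{equation}

Fix $x<\ell$. Define $\Psi(t+\kappa s)$ by substituting $t+\kappa s$ for $t$ and
$U(t,s)$ for $V(t)$ in $\Phi(x,\mathbf v)$. Using both values of $\kappa$, we get a
continuous extension of $\Phi(x,\mathbf v(x,t))$ to a fixed disc about $t_0$. It is
$C^1$ off the real axis. In the variable $\tau=t+\kappa s$ we have
$\partial_t-\kappa^{-1}\partial_s=(1-\bar\kappa/\kappa)\partial_{\bar\tau}$. Taking
$\nu=(\ell_1-x)/2\beta s$ in \eqref{defect} gives
\[
|\partial_{\bar\tau}\Psi|\le Ce^{\nu x}\|E\|_{1,\nu}\le Cs^{-1/2}e^{-c/s},
\qquad s=|\operatorname{Im}\tau|,\quad c=\frac{(\ell_1-x)^2}{4\beta}.
\]
Differentiating the Cauchy--Pompeiu formula along the real axis, we obtain
\[
|\Psi^{(n)}(t)|\le Cn!\Big(C^n+\sup_{s>0}s^{-n-2}e^{-c/s}\Big)
\le C'n!\,(n+2)!\,c^{-n}.
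\]
Since $4^nn!^2\le(2n+1)!$, this is at most
$C''(n+1)^3(2n)!\,\beta^n(\ell_1-x)^{-2n}$. Finally,
$(\ell_1-x)/(\ell-x)\ge\ell_1/\ell$, so the choice of $\beta$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{front}]
Suppose that \eqref{rad} holds. Take sources with positions $z+\gamma(t)$,
$0\le z\le1$, and strength $b(t)$. They show that $a$ is locally transported on
every rod $[0,\ell]$ with $\ell<1$. By Remark \ref{scale} and uniqueness, there is
a kernel on $[0,1)$.

Conversely, suppose that there is a kernel, and put
$u=K^{-1}(\lambda^{-1/2}\sinh\sqrt\lambda\,x)$. By Lemma \ref{weak}(b), $u$ solves
\eqref{plant} with $u(0,t)=0$ and $u_x(0,t)=1$. By (F1), $u=x$ for
$x\le\gamma(t)$. Therefore
\begin{equation}\label{free}
u_t=u_{xx}+bu\ \text{ for }\gamma<x<1,\qquad
u=\gamma\ \text{ and }\ u_x=1\ \text{ on }x=\gamma(t).
\end{equation}
The Dirichlet data are smooth, so $u$ is smooth up to the front from the right.
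Fix $t_0$ and $d<\ell_0<1-\gamma(t_0)$, and work near $t_0$.

In case (ii), differentiate the two boundary conditions in \eqref{free} along the
front. The first gives $u_t=0$, and hence $u_{xx}=-b\gamma$. The second then gives
$u_{tx}=b\gamma\gamma'$. Thus $v(x,t)=u_t(x+\gamma(t),t)$ solves the Stefan problem
\[
v_t=v_{xx}+\gamma'v_x+bv,\qquad v(0,t)=0,\qquad \gamma'=\frac{v_x(0,t)}{b\gamma}.
\]
This has the form \eqref{non} with $p=\gamma$. Lemma \ref{reg}, with $\Phi=p$ and
$x=0$, gives \eqref{rad}.

In case (i), put $p=\exp(-\int b\,dt)$ and
$v(x,t)=p(t)\,(u-x_0u_x)(x+x_0,t)$. Then
\[
v_t=v_{xx},\qquad v(0,t)=0,\qquad v_x(0,t)=p-x_0^2\,p' .
\]
If $x_0>0$, this has the form \eqref{non}, and we take $\Phi=\log p$. If $x_0=0$,
no equation for $p$ is needed, and we take $\Phi=\log v_x(0,t)$. In both cases a
primitive of $b$ satisfies the bounds \eqref{rad} for every $d<1-x_0$. Hence so
does $b$.
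\end{proof}

We turn to the ordering condition (T1). Let $m\ge0$ be an integer, write
$s_+^0=\one_{s>0}$, and consider
\begin{equation}\label{two}
a=a_0(x,t)+a_1(x,t)\,(x-\gamma_1(t))_+^m+a_2(x,t)\,(x-\gamma_2(t))_+^m .
\end{equation}
Here $a_0,a_1,a_2$ are real analytic near $[0,1]\times I$, and
$\gamma_1,\gamma_2:I\to(0,1)$ are analytic. We assume that $a_1a_2\ne0$ at every
point where the two curves meet.

\begin{theorem}\label{cross}
The coefficient \eqref{two} has a kernel on $[0,1]$ if and only if
$\gamma_1-\gamma_2$ does not change sign in $I$.
\end{theorem}

So the fronts may touch, but a crossing of any order destroys the kernel. The
obstruction is already visible in a single solution.

\begin{lemma}\label{obst}
Suppose that $\gamma_1-\gamma_2$ changes sign at $t_*$, and put
$x_*=\gamma_1(t_*)$. Let $u$ solve \eqref{plant}, with $a$ as in \eqref{two}, for
$0\le x<1$ and $t$ near $t_*$. Assume that $u(0,t)=0$ and $u(x_*,t_*)\ne0$. Then no
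solution $w$ of the target equation on $0\le x<1$ has the same Cauchy data as $u$
at $x=0$ for all $t$ near $t_*$.
\end{lemma}

\begin{proof}
Suppose that such a $w$ exists. Let $K_0$ be the transformation given by Theorem
\ref{main} for $a_0$, and put $u_0=K_0^{-1}w$. By Lemma \ref{weak}(b),
$Pu_0=a_0u_0$ on $0<x<1$. By (F1), $u=u_0$ to the left of both curves. In
particular $u_0(x_*,t_*)\ne0$.

Write $X=x-\gamma_1(t)$, $Y=x-\gamma_2(t)$, $q_1=a_1X^m$ and $q_2=a_2Y^m$. By (F1)
and (F2), the following smooth functions exist in a full neighborhood of
$(x_*,t_*)$. For $j=1,2$, let $u_j$ solve $Pu_j=(a_0+q_j)u_j$ with the Cauchy data
of $u_0$ on $\gamma_j$. Let $u_{12}$ and $u_{21}$ solve $Pv=(a_0+q_1+q_2)v$, the
first with the Cauchy data of $u_1$ on $\gamma_2$, and the second with those of
$u_2$ on $\gamma_1$.

At times when $\gamma_1<\gamma_2$, (F1) gives $u=u_1$ between the curves and
$u=u_{12}$ to their right. At times when $\gamma_2<\gamma_1$, it gives $u=u_{21}$
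to their right. Since $u$ is continuous, $u_{12}=u_{21}$ for $t=t_*$, $x>x_*$.
Their common equation expresses all derivatives through $x$-derivatives. Hence
$u_{12}$ and $u_{21}$ have the same Taylor series at $(x_*,t_*)$.

We now compute in the ring of formal power series at this point. It is a unique
factorization domain, in which $X$ and $Y$ are nonassociated primes. Comparing
lowest powers of $X$ gives the following rule. If $X^2$ divides $v$ and
$Pv-cv=X^mf$, then $v=X^{m+2}\tilde v$, and $\mu\tilde v=-f$ on $X=0$, where
$\mu=(m+1)(m+2)$. The same rule holds for $Y$. Since
$(P-a_0-q_j)(u_j-u_0)=q_ju_0$, we get
\[
u_1-u_0=X^{m+2}A_1,\qquad u_2-u_0=Y^{m+2}A_2,
\]
with $A_j=-a_ju_0/\mu$ at $(x_*,t_*)$. Consider the series
\[
\theta=(u_{12}-u_1)-(u_2-u_0)=(u_{21}-u_2)-(u_1-u_0).
\]
The first expression is divisible by $Y^2$, and the second by $X^2$. Moreover
\begin{equation}\label{theta}
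\begin{split}
(P-a_0-q_1-q_2)\theta&=q_2(u_1-u_0)+q_1(u_2-u_0)\\
&=(XY)^m\,(a_2A_1X^2+a_1A_2Y^2).
\end{split}
\end{equation}
By the rule, $\theta=(XY)^{m+2}Q$ for some series $Q$. Dividing \eqref{theta} by
$(XY)^m$ gives
\[
-Q\,[\mu(X^2+Y^2)+2(m+2)^2XY]\equiv a_2A_1X^2+a_1A_2Y^2
\]
modulo the ideal $(X,Y)^3$. For real $s$, substitute
$x=\gamma_1+s(\gamma_2-\gamma_1)$, divide by $(\gamma_2-\gamma_1)^2$, and set
$t=t_*$. With all functions evaluated at $(x_*,t_*)$, we obtain
\[
\Big(\mu Q-\frac{a_1a_2u_0}{\mu}\Big)\big(s^2+(s-1)^2\big)
+2(m+2)^2Q\,s(s-1)=0 .
\]
The two polynomials in $s$ are linearly independent. Hence $Q=0$ and
$a_1a_2u_0=0$ at $(x_*,t_*)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cross}]
Suppose that there is no change of sign, say $\gamma_1\le\gamma_2$. Let
$\gamma(z,t)$ be piecewise linear in $z\in[0,3]$, with values
$0,\gamma_1,\gamma_2,1$ at $z=0,1,2,3$. Put $g=a(\gamma,t)\,\partial_z\gamma$. Then
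(T1) and (T2) hold. On each of the three pieces, $\gamma$ and $g$ are analytic in
$t$ uniformly in $z$. So $a$ is locally transported and has a kernel.

Suppose that the sign changes at $t_*$. Take a solution $u$ with $u(0,t)=0$ that
is positive for $0<x<1$. If there were a kernel, then $w=Ku$ would contradict
Lemma \ref{obst}.
\end{proof}

For a smooth profile that slides over a smooth background, the kernel generically
fails at all times.

\begin{theorem}\label{generic}
Let $\mathcal F$ be the Fr\'echet space of pairs
$(f,h)\in C^\infty[0,1]\times C^\infty[-1,1]$ with $h=0$ on $[-1,0]$, and let
$I=(0,1)$. For every pair in $\mathcal F$, each of the coefficients $f(x)$ and
$h(x-t)$ has a kernel on $[0,1]$. For a residual set of pairs, their sum
$f(x)+h(x-t)$ has no kernel on $[0,1]$ over any open subinterval of $I$.
\end{theorem}

\begin{proof}
The first claim follows from Example \ref{ex} and Theorem \ref{main}.

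For a continuous pair $(f,h)$ with $h=0$ on $[-1,0]$, let $u$ solve \eqref{plant}
with $a=f(x)+h(x-t)$, initial value $x$, and boundary values $0$ and $1$. Then
$u>0$ for $x>0$, and $u_x(0,t)$ depends continuously on $(f,h)$ in the uniform
norm. Let $J\subset I$ be an open interval with rational endpoints, and let
$N\in\mathbb N$. Let $\mathcal E_{J,N}$ be the set of continuous pairs for which
some solution $w$ of the target equation on $[0,1)\times J$, with $|w|\le N$, has
the Cauchy data of $u$ at $x=0$. The odd extensions of such $w$ are precompact in
$C^\infty_{\rm loc}$, so $\mathcal E_{J,N}$ is closed under uniform convergence. By
Lemma \ref{weak}(b), a pair whose sum has a kernel over some interval belongs to
some $\mathcal E_{J,N}$. By Baire's theorem, it suffices to show that
$\mathcal E_{J,N}\cap\mathcal F$ has empty interior in $\mathcal F$.

Suppose that $(f_0,h_0)$ is an interior point. Then for some $m\ge1$, the set
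$\mathcal E_{J,N}$ contains all pairs in $\mathcal F$ that are close to $(f_0,h_0)$
in $C^{m-1}$. By translation, mollification and closedness, it also contains all
nearby $C^{m-1}$ pairs with $h=0$ on $[-1,0]$. Fix $t_*\in J$, and approximate the
smooth functions $f_0$ and $h_0(x)/x^m$ in $C^{m-1}[0,1]$ by polynomials $Q_0$ and
$Q_1$ with $Q_1(0)\ne0$. For small $c\ne0$, the pair
\[
f=Q_0(x)+c\,(x-t_*)_+^m,\qquad h=Q_1(x)\,x_+^m
\]
then belongs to $\mathcal E_{J,N}$. Its sum has the form \eqref{two}, and the
fronts $x=t_*$ and $x=t$ cross at time $t_*$. This contradicts Lemma \ref{obst}.
\end{proof}

\section{Remarks}\label{rem}

Jia \cite{Jia} asked whether a kernel exists and is unique for the nonlinear
equation
\begin{equation}\label{semil}
u_t=u_{xx}+a(x,t,u)\,u,\qquad u(0,t)=0 .
\end{equation}
Along a given solution the answer is yes, with no restriction on its size or on
the input at $x=1$. The reason is that the radius supplied by Lemma \ref{reg} is
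exactly the one required by (T3).

\begin{theorem}\label{nonlin}
Let $a(x,t,u)$ be continuous. Suppose that near each point of $I\times\R$ it is
holomorphic in $(t,u)$, with a complex neighborhood and a bound that are
independent of $x\in[0,1]$. Let $u$ be any solution of \eqref{semil} on
$[0,1)\times I$. Then the coefficient $a(x,t,u(x,t))$ has a unique kernel on
$[0,1)$. The function $w=Ku$ solves $w_t=w_{xx}-\lambda w$ for $0<x<1$, with
$w(0,t)=0$ and $w_x(0,t)=u_x(0,t)$.
\end{theorem}

\begin{proof}
Put $F=a(x,t,u)u$. After odd reflection, $u_t\in L^q_{\rm loc}$ for all
$q<\infty$, and $Pu_t=F_t+F_uu_t$. Hence $u_t$ and $u_{tx}$ are continuous. Fix
$\ell<1$ and $0<\epsilon<1-\ell$. Lemma \ref{reg} with $\Phi=a$ gives
\[
|\partial_t^n[a(x,t,u(x,t))]|\le CB_n(\ell-x+\epsilon),\qquad 0\le x\le\ell,
\]
locally in $t$. This is (T3) on the rod $[0,\ell]$, for sources at rest. Now apply
Theorem \ref{main}, Remark \ref{scale} and Lemma \ref{weak}(b), and let
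$\ell\to1$.
\end{proof}

Theorem \ref{nonlin} is not a stabilization theorem. The bounds on the kernel
depend on the solution, and we do not obtain the gain at $x=1$.

Two further questions remain open. First, we have not characterized all
coefficients that have a kernel. Theorem \ref{generic} shows that any such
characterization must be nonlinear. Second, at the critical radius Theorem
\ref{front} gives a kernel only on $[0,1)$. We do not determine when it extends to
the actuated end.

\end{document}
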